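\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\diver}{\mathop{\rm div}\nolimits}
\newcommand{\too}[1]{\xrightarrow{\,#1\,}}

\theoremstyle{plain}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Control theory for scalar conservation laws:\\ entropy solutions and general fluxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
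\maketitle

\begin{abstract}
We study which scalar conservation laws on the $d$-dimensional torus can be controlled by finitely many Fourier modes. The flux~$f$ is of class~$C^1$ and of arbitrary growth. It is subject to one restriction, a one-sided bound on its increments, which holds if each component is uniformly continuous or monotone near~$\pm\infty$. For entropy solutions, we prove that approximate controllability in~$L^1$ at a fixed time holds if and only if none of the functions $k\cdot f$, $k\in\Z^d\setminus\{0\}$, is the sum of an affine and a bounded function. In this case $2d+1$ modes suffice, the time is arbitrary, and finite-dimensional functionals can be controlled exactly at their regular points. We also find the criterion for positive viscosity, which is strictly stronger. For instance, the equation with flux $\log(2+u^2)$ is controllable without viscosity and is not controllable for any positive viscosity.
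\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}

Agrachev and Sarychev~\cite{AS05,AS06} discovered that the 2D Navier--Stokes and Euler equations on the torus can be controlled by a few Fourier modes. Large and rapidly varying controls make the quadratic term act as a force in new directions, and this can be repeated until the directions form a dense set. Shirikyan~\cite{Shi17} gave an exposition of the method for the viscous Burgers equation on an interval. He showed that two modes are enough to approach any state while giving prescribed values to finitely many continuous functionals.

The method has been applied to the 3D Navier--Stokes system~\cite{Shi06}, the compressible Euler system~\cite{Nis11}, the cubic Schr\"odinger equation~\cite{Sar12}, and parabolic equations whose nonlinearity is a polynomial~\cite{GHM18} or a bounded perturbation of one~\cite{Ner19}. Equations on compact manifolds are treated in~\cite{BDP26}. In these works the new directions are produced by a polynomial term, and the solutions have no shocks. This leaves two questions. Which nonlinearities make control by low modes possible? And can shocks do anything that regular solutions cannot?

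The control theory of conservation laws has followed other lines. There the control acts on the boundary or in a subdomain, sometimes together with a source depending only on time; see~\cite{AN20,DP19,DS22} and the references therein. Here we take up the two questions above for the equation
\begin{equation}\label{0.1}
\p_tu-\nu\Delta u+\diver f(u)=h(t,x)+\eta(t,x),\quad x\in\T^d=\R^d/2\pi\Z^d.
\end{equation}
The viscosity $\nu\ge0$, the flux $f\in C^1(\R,\R^d)$ and the force~$h$ are given, and for $\nu=0$ the solutions are entropy solutions. The control~$\eta$ takes values in
$$
E=\mathop{\rm span}\{1,\cos x_j,\sin x_j,\ 1\le j\le d\}.
$$
Our standing hypothesis is the following.
\begin{itemize}
\item[\bf(H)] For each~$j$ and each of the half-lines $\R_\pm$, the increments $f_j(q)-f_j(p)$, where $p\le q\le p+1$ lie in that half-line, are bounded from above or bounded from below.
\end{itemize}
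It holds if each~$f_j$ is uniformly continuous or monotone near~$\pm\infty$. It involves no convexity and no bound on the growth. It excludes oscillations of unbounded amplitude, as in $p\sin p$, and we do not classify such fluxes. The decisive condition is this one.
\begin{itemize}
\item[\bf(N)] There is no $k\in\Z^d\setminus\{0\}$ for which $k\cdot f$ is the sum of an affine function and a bounded function.
\end{itemize}
The word {\it controllable\/} below has the meaning given to it in~\cite{Shi17}, with~$L^1$ as the phase space: any state can be approached, and any continuous finite-dimensional functional that is regular at the target takes exactly its target value. See Section~\ref{s3.1} for the definition.

\begin{thmA}
Let $\nu=0$ and let~$f$ satisfy~{\rm(H)}. If~{\rm(N)} holds, then Eq.~\eqref{0.1} is controllable at any time $T>0$ by an $E$-valued control. If~{\rm(N)} fails, then it is not approximately controllable, at any fixed time, by any finite set of Fourier modes.
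\end{thmA}

Viscosity changes the answer. We call~$f$ {\it almost linear\/} if there are $a\in\R^d$ and $C>0$ such that $g(p)=f(p)-ap$ satisfies
\begin{equation}\label{0.2}
\biggl|\int_c^{c+\lambda}g\,dp-\int_{c-\lambda}^cg\,dp\biggr|\le C\lambda\quad\mbox{for all $c\in\R$, $\lambda>0$}.
\end{equation}
In other words, a primitive of~$g$ belongs to the Zygmund class.

\begin{thmB}
Let $\nu>0$ and let~$f$ satisfy~{\rm(H)}. If~{\rm(N)} holds and~$f$ is not almost linear, then Eq.~\eqref{0.1} is controllable at any time $T>0$ by an $E$-valued control. Otherwise it is not approximately controllable, at any fixed time, by any finite set of Fourier modes.
\end{thmB}

Take, for example, $d=1$ and $f(u)=(\log(2+u^2))^\beta$. The inviscid equation is controllable for every $\beta>0$, while the viscous one is controllable only for $\beta>1$.

For fluxes that are not almost linear, we create new forces by convexification. This part of the proof does not depend on~$\nu$. By Theorem~B, it therefore cannot work for the remaining fluxes, and there we use a mechanism that exists only without viscosity. The control creates very narrow wells in the flux along many parallel hyperplanes. Each well fixes the rate at which mass crosses its hyperplane. The solution then converges weakly to the target, and the shocks dissipate the remaining oscillations once the wells are removed.

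Several ingredients are borrowed. The steps of extension, convexification and saturation, and the use of the Brouwer theorem, follow~\cite{AS05,Shi17}. The language of motions performed in zero time, uniformly in a parameter, is that of~\cite{JK85,GHM18}. The wells act like the flux constraints of Colombo and Goatin~\cite{CG07} and the flux limiters of Imbert and Monneau~\cite{IM17}, although we use no result from those papers. Condition~(N) is an analogue at infinity of Panov's condition for the decay of periodic entropy solutions~\cite{Pan13}.

\smallskip
Section~\ref{s1} collects the facts we need about the Cauchy problem. In Section~\ref{s2} we prove approximate controllability, uniformly over compact sets of targets. Section~\ref{s3} deduces the exact controllability of functionals and proves that our conditions are necessary. Two lemmas on functions of one variable are placed in the appendix.

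\subsection*{Notation}
We write $J_T=[0,T]$, and $\|\cdot\|$ is the norm of $L^1=L^1(\T^d)$.

\smallskip\noindent
For a symmetric set $\Lambda\subset\Z^d$, $E(\Lambda)$ is the space of real trigonometric polynomials with spectrum in~$\Lambda$. Thus $E=E(\{0,\pm e_1,\dots,\pm e_d\})$.

\smallskip\noindent
$\gamma_\lambda$ is the centred Gaussian density on~$\R$ with variance~$\lambda^2$. For a function~$g$ of at most linear growth, $g_\lambda=g*\gamma_\lambda$, so that $\p_\lambda g_\lambda=\lambda g_\lambda''$. The letter~$j$ is reserved for components, and $f_1$ always means $f*\gamma_1$.

\smallskip\noindent
We set $\bar f(p)=\int_0^1f(p+s)\,ds$. By~(H), there are a number~$L$ and, for each~$j$ and each half-line, a sign~$\sigma_j$ such that on that half-line
\begin{equation}\label{0.3}
\sigma_j\bar f_j'\ge-L,\qquad
\sigma_j\bar f_j(p-1)-L\le\sigma_jf_j(p)\le\sigma_j\bar f_j(p)+L\quad\mbox{for $|p|\ge1$}.
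\end{equation}

\section{Cauchy problem}\label{s1}

\subsection{Well-posedness}
Set $B(u)=\diver f(u)-\nu\Delta u$. For $u_0\in L^\infty$ and $h\in L^1(J_T,L^\infty)$, the problem
$$
\p_tu+B(u)=h,\qquad u(0)=u_0,
$$
has a unique bounded solution $u\in C(J_T,L^1)$, understood in the entropy sense when $\nu=0$; see~\cite{Kru70} and~\cite[Chapter~6]{Daf16}. We denote it by $u(t)=\RR_t(u_0,h)$. We have
\begin{equation}\label{1.1}
\|\RR_t(u_0,h)-\RR_t(u_0',h')\|\le\|u_0-u_0'\|+\int_0^t\|h-h'\|\,ds.
\end{equation}
Hence $\RR_t$ extends by continuity to $u_0\in L^1$ and $h\in L^1(J_T,L^1)$, which are our data from now on. A function of class~$C^1$ in~$t$ and~$C^2$ in~$x$ is the solution corresponding to its own right-hand side. We write $S_t=\RR_t(\cdot,0)$.

\begin{lemma}\label{l1.1}
Let $v$ and~$z$ range over compact subsets of~$C^2(\T^d)$ and~$L^1$, respectively. Then, uniformly in $v$, $z$ and $t\in[0,\delta]$,
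$$
\|S_t(v+\delta z)-(v+\delta z)+tB(v)\|=o(\delta)\quad\mbox{as $\delta\to0$}.
$$
\end{lemma}

\begin{proof}
Given $\e>0$, convolution with a fixed kernel yields functions $\tilde z$ and~$b$ that are bounded in~$C^2$ and $\e$-close in~$L^1$ to $z$ and~$B(v)$. The function $w=v+\delta\tilde z-tb$ satisfies $\|\p_tw+B(w)\|\le\e+o(1)$, because $B:C^2\to L^1$ is continuous. By~\eqref{1.1}, the quantity to be estimated is at most $(4\e+o(1))\delta$.
\end{proof}

\subsection{Continuity with respect to the flux}
In the inviscid case we also need the equation
\begin{equation}\label{1.2}
\p_tu+\diver F(t,x,u)=0.
\end{equation}
Call $F(t,x,p)$ {\it regular\/} if it is piecewise smooth in~$t$ and smooth in~$(x,p)$, with bounded derivatives of every positive order in~$(x,p)$. For a regular flux, the entropy solution is unique and is the limit of viscous approximations. Its $L^\infty$ and $BV$ norms on~$J_T$ are bounded in terms of the initial ones and of the first two derivatives of~$F$ in~$(x,p)$; see~\cite{Kru70,CMR09}. If $F$ does not depend on~$x$, then $C^1$ regularity in~$p$ is enough and these norms do not increase.

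\begin{lemma}\label{l1.2}
Let $F_n$ and~$F$ be either regular, with first and second derivatives in~$(x,p)$ bounded uniformly in~$n$, or independent of~$x$ and bounded in $C^1_{\rm loc}$ as functions of~$p$. Assume that $F_n\to F$ and $\diver_xF_n\to\diver_xF$ weakly-$*$ in~$L^\infty(J_T)$ for each~$(x,p)$. If the initial data converge in~$C^1$, then the solutions of~\eqref{1.2} converge in $C(J_T,L^1)$.
\end{lemma}

\begin{proof}
The solutions~$u_n$ are bounded in $L^\infty\cap BV$ and hence, by the equation, uniformly Lipschitz in~$t$ with values in~$L^1$. So a subsequence converges in $C(J_T,L^1)$. Kruzhkov's inequality for the entropy $|u-c|$ is linear in the flux, and the fluxes are equicontinuous in~$(x,p)$. We can therefore pass to the limit in it for almost every~$c$. Uniqueness identifies the limit.
\end{proof}

\subsection{One-dimensional equations}\label{s1.3}
Let $k\in\Z^d\setminus\{0\}$ and $e=k/|k|^2$. The lines $\{x+se,\ s\in\R\}$ are closed curves on~$\T^d$, and we use $z=k\cdot x$ as a coordinate on each of them.

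\begin{lemma}\label{l1.3}
Let $F$ be regular and depend on~$x$ only through $k\cdot x$. Let $u$ solve~\eqref{1.2} with a smooth initial function~$v$. Let $\tilde u$ be obtained by solving the equation $\p_t\tilde u+\p_z(k\cdot F(t,z,\tilde u))=0$ on each line, with the same initial function. Then
$$
\|u(t)-\tilde u(t)\|\le C_d\,t\,\sup|\p_pF|\,\|\nabla v\|.
$$
\end{lemma}

\begin{proof}
The function $\tilde u$ is the entropy solution of~\eqref{1.2} for the flux $(k\cdot F)e$. Add the same small viscosity to both equations. They are invariant under translations in any direction $\omega\perp k$, so the $L^1$ contraction gives $\|\omega\cdot\nabla u(t)\|\le\|\omega\cdot\nabla v\|$. The two equations differ by the term $\sum_m(\omega_m\cdot\p_pF)(\omega_m\cdot\nabla u)$, where $\{\omega_m\}$ is an orthonormal basis of~$k^\perp$. Apply the $L^1$ contraction again and let the viscosity go to zero.
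\end{proof}

We shall use two classical facts about the equation $\p_tu+\p_zH(z,u)=0$ with a regular flux.

First, $u=\p_zV$, where $V$ is the viscosity solution of
\begin{equation}\label{1.3}
\p_tV+H(z,\p_zV)=0,\quad z\in\R,
\end{equation}
since both are limits of the same viscous approximation. Lipschitz sub- and supersolutions of~\eqref{1.3} obey the comparison principle~\cite{CL83}.

Second, suppose that $H=H(p)$ is not affine on any interval. Then any sequence of entropy solutions that is bounded in~$L^\infty$ is relatively compact in $L^1_{\rm loc}((0,\infty)\times\R)$. This is Tartar's theorem~\cite{Tar79}.

\section{Approximate controllability}\label{s2}

\subsection{Formulation of the result and scheme of its proof}

\begin{theorem}\label{t2.1}
Let $f$ satisfy~{\rm(H)} and~{\rm(N)}. If $\nu>0$, assume also that $f$ is not almost linear. Let $T>0$, $u_0\in L^1$ and $h\in L^1(J_T,L^1)$. Then, for any compact metric space~$Y$, any continuous map $w:Y\to L^1$ and any $\e>0$, there is a continuous map $\varPsi:Y\to L^1(J_T,E)$ with values in $C^\infty(J_T,E)$ such that
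$$
\sup_{y\in Y}\|\RR_T(u_0,h+\varPsi(y))-w(y)\|<\e.
$$
\end{theorem}

We reduce the theorem to five propositions, which are proved in Sections~\ref{s2.2}--\ref{s2.5}.

A {\it family\/} is a continuous map defined on a compact metric space~$Y$. A family of functions is {\it smooth\/} if it is continuous with values in $C^\infty(\T^d)$. Any family in~$L^1$ is a uniform limit of smooth ones.

Let $v,w$ be families in~$L^1$ and let $\tau$ be a family in~$\R_+$. We write $v\too{\tau}w$ if, for every $\e>0$, there are families $\tau'$ in~$\R_+$ and~$\eta$ in $L^1(\R_+,E)$ such that
$$
\tau'(y)\le\tau(y)+\e,\qquad\|\RR_{\tau'(y)}(v(y),\eta(y))-w(y)\|\le\e\quad\mbox{for all $y\in Y$}.
$$
Inequality~\eqref{1.1} and concatenation of controls give the following rules.
\begin{itemize}
\item $v\too{\tau}S_\tau v$.
\item If $v\too{\tau}w$ and $w\too{\sigma}z$, then $v\too{\tau+\sigma}z$.
\item The relation is preserved under uniform limits of $v$, $w$ and~$\tau$.
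\end{itemize}

\begin{definition}
A vector $k\in\Z^d$ is {\it attainable\/} if $v\too{0}v+\chi$ for all families $v$ in~$L^1$ and~$\chi$ in $E(\{\pm k\})$.
\end{definition}

It is enough to check this for smooth~$v$. Let $\Lambda_\infty$ be the set of attainable vectors and let $G=E(\Lambda_\infty)$. Then $v\too{0}v+\chi$ for every family~$\chi$ in a finite-dimensional subspace of~$G$.

\begin{proof}[Outline of the proof of Theorem~\ref{t2.1}]
The main task is to show that $\Lambda_\infty=\Z^d$.

\medskip
\underline{\sl Step 1: Extension principle}.

\begin{proposition}\label{p2.3}
The vectors $0,\pm e_1,\dots,\pm e_d$ are attainable.
\end{proposition}

\underline{\sl Step 2: Convexification principle}. For a smooth function~$v$, let $\KK(v)$ be the closure in~$L^1$ of the convex set
$$
\mathop{\rm conv}\{B(v+\zeta):\zeta\in G\}+G.
$$
Call $\chi\in L^1$ an {\it asymptotic direction\/} of~$\KK(v)$ if $z_n/M_n\to\chi$ in~$L^1$ for some $z_n\in\KK(v)$ and $M_n\to+\infty$.

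\begin{proposition}\label{p2.4}
If $\cos(k\cdot x+\theta)$ is an asymptotic direction of~$\KK(v)$ for every smooth~$v$ and every $\theta\in\R$, then $k$ is attainable.
\end{proposition}

The elements~$z_n$ may be built in a way that depends on~$v$. This is what allows us to treat fluxes of arbitrary growth.

\medskip
\underline{\sl Step 3: Saturation for fluxes that are not almost linear}.

\begin{proposition}\label{p2.5}
Let $\nu\ge0$. If $f$ satisfies~{\rm(H)} and is not almost linear, then there is $b\in\R^d\setminus\{0\}$ such that every $k\in\Z^d$ with $k\cdot b\ne0$ is attainable.
\end{proposition}

\begin{proposition}\label{p2.6}
Let $\nu\ge0$. If such a vector~$b$ exists and~{\rm(N)} holds, then $\Lambda_\infty=\Z^d$.
\end{proposition}

\underline{\sl Step 4: Saturation by shocks}.

\begin{proposition}\label{p2.7}
Let $\nu=0$, and let $f$ be almost linear and satisfy~{\rm(H)} and~{\rm(N)}. If $k'$ and~$k''$ are attainable, then so is $k'+k''$.
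\end{proposition}

\underline{\sl Step 5: Conclusion}. These propositions give $\Lambda_\infty=\Z^d$ under the hypotheses of the theorem. Approximating $w-v$ by its Fej\'er sums, we get $v\too{0}w$ for all families $v,w$ in~$L^1$.

Take the constant family $v=\RR_T(u_0,h)$, and choose $\tau',\eta$ as in the definition, with accuracy $\delta<T$. Let $\varPsi(y)$ vanish until the time $T-\tau'(y)$ and coincide afterwards with the translate of~$\eta(y)$. By~\eqref{1.1},
$$
\|\RR_T(u_0,h+\varPsi(y))-w(y)\|\le\delta+\sup_{s\le\delta}\|\RR_{T-s}(u_0,h)-v\|+\int_{T-\delta}^T\|h\|\,dt.
$$
This is less than~$\e$ for small~$\delta$. Convolution in time with a fixed narrow kernel makes $\varPsi(y)$ smooth and preserves the strict inequality.
\end{proof}

\subsection{Extension and convexification}\label{s2.2}

\begin{proof}[Proof of Proposition~\ref{p2.3}]
Let $v$ be a smooth family and $\chi$ a family in~$E$. The function $w=v+t\chi/\delta$ satisfies $\p_tw+B(w)=\chi/\delta+B(w)$. Hence $\|\RR_\delta(v,\chi/\delta)-v-\chi\|\le C\delta$ by~\eqref{1.1}.
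\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2.4}]
A closed convex set contains, with any of its points, the ray issued from that point in any asymptotic direction. Hence $B(w)+E(\{\pm k\})\subset\KK(w)$ for every smooth~$w$.

Let $v$ be a smooth family, let $\chi$ be a family in $E(\{\pm k\})$, and let $\tau>0$. Set $w(y,t)=v(y)+t\chi(y)/\tau$ for $t\in J_\tau$. At each point $(y,t)$, the function $B(w)-\chi/\tau$ lies at distance less than~$1$ from an element of $\mathop{\rm conv}\{B(w+\zeta)\}+G$. The same combination works in a neighbourhood of that point. A partition of unity therefore gives $\zeta_1,\dots,\zeta_q\in G$, continuous weights $\alpha_i(y,t)\ge0$ with sum~$1$, and a continuous function $\eta(y,t)$ with values in a finite-dimensional subspace of~$G$, such that
\begin{equation}\label{2.1}
\Bigl\|\sum_{i=1}^q\alpha_iB(w+\zeta_i)-\eta+\frac\chi\tau\Bigr\|\le1+\|B(w)\|\le C.
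\end{equation}
Here $C$ does not depend on~$\tau$.

Let $\delta=\tau/n$ and $t_m=m\delta$. Define $T_m$ by applying successively the maps
$$
u\mapsto S_{\alpha_i\delta}(u+\zeta_i)-\zeta_i\quad(i=1,\dots,q),\qquad u\mapsto u+\delta\eta,
$$
with $\alpha_i$ and~$\eta$ evaluated at $(y,t_m)$. Then $T_m$ does not increase distances in~$L^1$, and $u\too{\delta}T_mu$ for every family~$u$. Using Lemma~\ref{l1.1} $q$ times and then~\eqref{2.1}, we obtain
$$
\|T_mw(t_m)-w(t_{m+1})\|\le C\delta+o(\delta),
$$
uniformly in $m$ and~$y$. Thus $v\too{\tau}T_{n-1}\cdots T_0v$, and this family lies within $C\tau+o(1)$ of $v+\chi$. It remains to let $n\to\infty$ and then $\tau\to0$.
\end{proof}

\subsection{Saturation}\label{s2.3}
We prove Proposition~\ref{p2.5}. A {\it relaxation\/} of~$f$ is a function $f*\rho$, where $\rho$ is a probability measure on~$\R$ that has compact support or, when $f$ grows at most linearly, is Gaussian. The space~$G$ contains the constants and is invariant under~$\Delta$. Hence
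\begin{equation}\label{2.2}
\int\diver(f*\rho)(v+\zeta)\,\mu(d\zeta)-\nu\Delta v\in\KK(v)
\end{equation}
for every relaxation and every compactly supported probability measure~$\mu$ on a finite-dimensional subspace of~$G$. The Gaussian case follows by smooth truncation.

\begin{lemma}\label{l2.8}
The conclusion of Proposition~\ref{p2.5} holds if $f$ satisfies~{\rm(H)} and is not bounded by a polynomial.
\end{lemma}

\begin{proof}
{\sl Step 1}. By~\eqref{0.3}, $\bar f$ is not polynomially bounded on one of the half-lines. Replacing $f(p)$, $v$, $\zeta$ by $f(-p)$, $-v$, $-\zeta$ in the integral in~\eqref{2.2} if necessary, we may take it to be~$\R_+$. For $p\ge0$ set
$$
\varphi_j(p)=\sigma_j\bigl(\bar f_j(p)-\bar f_j(0)\bigr)+(L+1)p+1,\qquad\varphi=\sum_j\varphi_j.
$$
By~\eqref{0.3}, the functions~$\varphi_j$ are increasing, $\varphi_j(p)\ge p+1$, and $\varphi'(p)\le C\varphi(p+1)$ for $p\ge1$. Let
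$$
q(z)=\frac1{8d}\sum_j(1-\cos z_j)\in\Bigl[0,\frac14\Bigr],\qquad I(c)=\int_{\T^d}\varphi(c-cq(z))\,dz.
$$
The function~$I$ is not polynomially bounded. So there are $c_n\ge n$ such that $c^{-n}I(c)\le c_n^{-n}I(c_n)$ for $1\le c\le c_n$. Put $I_n=I(c_n)$. Then $c_n=o(I_n)$, and for every $\kappa\in(0,1)$
\begin{equation}\label{2.3}
\varphi(\kappa c_n)\le C_\kappa I(\sqrt\kappa\,c_n)\le C_\kappa\kappa^{n/2}I_n=o(I_n).
\end{equation}
Along a subsequence, the measures $I_n^{-1}\sigma_j\varphi_j(c_n-c_nq(z))\,dz$ therefore converge weakly to $b_j\delta_0$, where $\sum_j|b_j|=1$.

\smallskip
{\sl Step 2}. Fix a smooth~$v$ and write $c=c_n$. For $\theta\in\T^d$ define $\zeta_\theta\in E$ by
$$
\zeta_\theta(x)=c-cq(x-\theta)-v(\theta)-\sum_j\p_jv(\theta)\sin(x_j-\theta_j).
$$
Then $v(x)+\zeta_{x-z}(x)=P_1(x,z)$, where
$$
P_s=c-cq(z)+sr(x,z),\qquad r=v(x)-v(x-z)-\sum_j\p_jv(x-z)\sin z_j.
$$
For $z\in[-\pi,\pi]^d$ we have $|r|+|\nabla_xr|+|z\cdot\nabla_zr|\le Cq(z)$.

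Let $s\in[0,1]$ and let $n$ be large, so that $c/2\le P_s\le c$. If $|z|\le1$, then $-z\cdot\nabla_zP_s\ge cq/2$. If $|z|\ge1$, then $P_s+1\le\kappa c$ with a fixed $\kappa<1$. Integrating by parts in the unit ball, where the boundary term is non-positive, and using~\eqref{2.3}, we get
\begin{align*}
\int q\,\varphi'(P_s)\,dz&\le-\frac2c\int_{|z|\le1}z\cdot\nabla_z\varphi(P_s)\,dz+C\varphi(\kappa c)\\
&\le\frac{2d}c\int\varphi(P_s)\,dz+o(I_n).
\end{align*}
The left-hand side bounds the $s$-derivative of $\int\varphi(P_s)\,dz$, up to a constant. By the Gronwall inequality, that integral is $O(I_n)$. Therefore
\begin{equation}\label{2.4}
\sup_{x,s}\int q\,\varphi'(P_s)\,dz=o(I_n).
\end{equation}

{\sl Step 3}. Let $m$ be a smooth probability density on~$\T^d$, and let
$$
F_n(x)=\int m(\theta)\bar f\bigl(v(x)+\zeta_\theta(x)\bigr)d\theta=\int m(x-z)\bar f\bigl(P_1(x,z)\bigr)dz.
$$
Replacing $\bar f_j$ by $\sigma_j\varphi_j$ changes~$F_n$ by $O(c_n)$ in~$C^1$. By~\eqref{2.4}, replacing then $P_1$ by~$P_0$ changes it by $o(I_n)$ in~$C^1$. Hence $F_n/I_n\to bm$ in~$C^1$, and by~\eqref{2.2} the function $b\cdot\nabla m$ is an asymptotic direction of~$\KK(v)$. Take $m$ proportional to $1+\cos(k\cdot x+\theta)$, $\theta\in\R$, and apply Proposition~\ref{p2.4}.
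\end{proof}

A flux of polynomial growth will be reduced to that of Burgers.

\begin{definition}\label{d2.9}
The flux~$f$ {\it contains a parabola\/} if there are smooth relaxations~$f^n$ and numbers $\ell_n\to\infty$ such that the vectors $b_n=(f^n)''(0)$ satisfy
$$
\sup_{|p|\le\ell_n}|(f^n)''(p)-b_n|=o(|b_n|),\qquad1+|(f^n)'(0)|=o(|b_n|\ell_n^2).
$$
\end{definition}

By Lemma~\ref{l4.2} in the appendix, a polynomially bounded flux that satisfies~(H) and is not almost linear contains a parabola. So the next lemma completes the proof of Proposition~\ref{p2.5}.

\begin{lemma}\label{l2.10}
The conclusion of Proposition~\ref{p2.5} holds if $f$ contains a parabola.
\end{lemma}

\begin{proof}
We may assume that $b_n/|b_n|\to b$. Let $v$ be smooth and let $\xi\in G$, $|\xi|\le1/2$. For $|p|\le\ell_n$ we have $(f^n)'(p)=(f^n)'(0)+b_np+o(|b_n|\ell_n)$. Hence, uniformly in~$x$,
$$
\tfrac12\diver\bigl(f^n(v+\ell_n\xi)+f^n(v-\ell_n\xi)\bigr)=\tfrac12\ell_n^2\,b_n\cdot\nabla(\xi^2)+o(|b_n|\ell_n^2).
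$$
Now let $k',k''$ be attainable, let $k=k'+k''$, and set
\begin{equation}\label{2.5}
\Xi_\theta(x)=\tfrac12\bigl(e^{ik'\cdot x}-e^{i\theta-ik''\cdot x}\bigr),\quad\mbox{so that}\quad|\Xi_\theta(x)|^2=\sin^2\frac{k\cdot x-\theta}2.
\end{equation}
Average the preceding formula over $\xi=\frac12\mathop{\rm Re}\Xi_\theta$ and $\xi=\frac12\mathop{\rm Im}\Xi_\theta$. By~\eqref{2.2}, the function $(k\cdot b)\sin(k\cdot x-\theta)$ is an asymptotic direction of~$\KK(v)$. Thus $k$ is attainable if $k\cdot b\ne0$.

Finally, let $k$ be any integer vector with $k\cdot b>0$. Write it as a sum of vectors~$\pm e_j$, arranged in decreasing order of their scalar products with~$b$. Every partial sum has a positive scalar product with~$b$, so $k$ is attainable by induction.
\end{proof}

\subsection{Case of a large control space}
We prove Proposition~\ref{p2.6}. Fix $k\ne0$ with $k\cdot b=0$ and a smooth~$v$. Let $\Pi$ be the averaging over the subtorus obtained as the closure of~$\R b$. It is the projection onto the Fourier modes orthogonal to~$b$.

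All other modes, and the constants, belong to~$G$. Hence $\KK(v)$ is invariant under addition of any $z\in L^1$ with $\Pi z=0$. It also contains~$B(w)$ for every smooth~$w$ such that $\Pi(w-v)$ is constant. For such~$w$ we conclude that
\begin{equation}\label{2.6}
\diver\Pi f(w)-\nu\Delta\Pi v\in\KK(v).
\end{equation}

Let $p_1,\dots,p_5\in\R$, and let $\alpha_i=\Pi\alpha_i$ be smooth positive functions with sum~$1$. Choose $\delta<\frac12\min\alpha_i$ and a smooth~$\vartheta$ that vanishes near~$0$ and equals~$1$ on $[1,\infty)$. For each~$x$, divide $[0,1]$ into consecutive intervals of lengths~$\alpha_i(x)$. On the $i$-th interval put $W(s,x)=p_i\vartheta(r/\delta)$, where $r$ is the distance from~$s$ to the ends of the interval. Then $W$ extends to a smooth function that is $1$-periodic in~$s$.

Take $j$ with $b_j\ne0$ and set $w(x)=W(x_j/2\pi,x)$. The coordinate~$x_j$ is uniformly distributed on each coset of the subtorus. So, for any continuous~$\phi$,
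$$
\Pi\phi(w)(x)=\int_0^1\phi(W(s,x))\,ds=\sum_{i=1}^5\alpha_i(x)\phi(p_i)+{\rm const}.
$$
Fix $R>2\max|v|$, let $t\in(0,1)$ and $\psi=\cos(k\cdot x+\theta)$, and choose
\begin{gather*}
p_1=-R,\quad p_2=R,\quad p_3=tp_4+(1-t)p_5,\\
\alpha_{1,2}=\frac14\mp\frac{\Pi v}{2R},\quad\alpha_3=\frac{2+\psi}8,\quad\alpha_4=t\,\frac{2-\psi}8,\quad\alpha_5=(1-t)\frac{2-\psi}8.
\end{gather*}
Then $\Pi(w-v)$ is constant, and~\eqref{2.6} gives
$$
z_0-\tfrac18(k\cdot D)\sin(k\cdot x+\theta)\in\KK(v),\qquad D=f(p_3)-tf(p_4)-(1-t)f(p_5),
$$
where $z_0$ does not depend on $p_4$, $p_5$, $t$ or~$\theta$.

The numbers $k\cdot D$ are unbounded. Otherwise $k\cdot f$ would stay, on each interval $[-n,n]$, within a fixed distance of its chord, and a limit of these chords would contradict~(N). Proposition~\ref{p2.4} now shows that $k$ is attainable. \qed

\subsection{Saturation by shocks}\label{s2.5}
We prove Proposition~\ref{p2.7}. By Lemma~\ref{l4.1}, the function $f-f_1$ is bounded, all derivatives of~$f_1$ are bounded, and
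\begin{equation}\label{2.7}
\|f_\lambda'-a\|_\infty+\|\p_\lambda f_\lambda\|_\infty\le C\lambda^{-1}\quad\mbox{for $\lambda\ge1$}.
\end{equation}
We first extend convexification to solutions with shocks. Let $\mathbb E$ denote expectation.

\begin{lemma}\label{l2.11}
Let $\zeta_i(t)=c_i+\sum_{m=1}^3s_m\xi_{im}(t)$, $0\le i\le N$. Here $c_i\in\R$, the $s_m$ are independent standard normal variables, and the $\xi_{im}$ are smooth curves in a finite-dimensional subspace of~$G$. Let $\mu_i\ge0$ be families with sum~$1$, and let $u$ solve~\eqref{1.2} with the regular flux
$$
F(t,x,p)=\sum_{i=0}^N\mu_i\,{\mathbb E}f_1\bigl(p+\zeta_i(t,x)\bigr)
$$
and a smooth initial family~$v$. Then $v\too{\tau}u(\tau)$ for any $\tau>0$.
\end{lemma}

\begin{proof}
Each limit below is justified by Lemma~\ref{l1.2}. It is uniform in~$y$, because that lemma applies along any sequence $y_n\to y$.

The flow with flux $f(p+c)$ is $u\mapsto S_t(u+c)-c$, and this motion can be performed in time~$t$. Alternating rapidly between finitely many values of~$c$, we obtain in the limit the flow of any finite convex combination of translates of~$f$. Such combinations approximate~$f_1$ in~$C^1_{\rm loc}$. Hence $u\too{t}S^1_tu$ for all families $u$ and~$t$, where $S^1_t$ is the flow with flux~$f_1$.

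For $\zeta\in G$, the flow with flux $f_1(p+\zeta(x))$ is $u\mapsto S^1_t(u+\zeta)-\zeta$, as one sees from the viscous approximation. Alternating again, with durations proportional to the weights, we obtain any finite convex combination of such fluxes. Finally, $F$ is a limit of fluxes that are of this form on each interval of a partition of~$J_\tau$. Indeed, it suffices to freeze~$t$ on short intervals and to approximate the normal law by finitely supported laws with bounded third moments.
\end{proof}

Let $k=k'+k''\ne0$ and $g(p)=k\cdot(f(p)-ap)$. By~(N), the function~$g_1$ is unbounded. Taking $\lambda=1+|p|$ in~\eqref{2.7}, we also see that $|g_1(p)|\le C\log(2+|p|)$. Since $g_1$ is analytic, it is not affine on any interval.

\medskip
{\sl Step 1: Narrow wells}. The differences $g_\lambda(c)-g_1(c)$, with $c\in\R$ and $\lambda\ge1$, are unbounded. Indeed, $g_\lambda(c)-g_\lambda(0)\to0$ as $\lambda\to\infty$, so otherwise $g_1$ would be bounded.

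The change $u\mapsto-u$ replaces $f(p)$ by $-f(-p)$ and preserves~$\Lambda_\infty$. We may thus assume that these differences are unbounded from above. Then, for every $M>0$, there are $c\in\R$ and $1\le\lambda_0<\lambda_1$ such that
$$
g_{\lambda_1}(c)-g_{\lambda_0}(c)=M,\qquad g_{\lambda_0}(c)\le g_\lambda(c)\le g_{\lambda_1}(c)\quad\mbox{for $\lambda_0\le\lambda\le\lambda_1$}.
$$
Set
$$
\lambda(z)^2=\lambda_0^2+(\lambda_1^2-\lambda_0^2)\sin^2\frac z2,\qquad\beta(z)=\frac{g_{\lambda_1}(c)-g_{\lambda(z)}(c)}M.
$$
Since $\lambda(z)\ge\lambda_1|\sin(z/2)|$, inequality~\eqref{2.7} gives
\begin{equation}\label{2.8}
0\le\beta\le1,\qquad\beta(0)=1,\qquad\beta(z)\le\frac CM\log\frac1{|\sin(z/2)|}.
\end{equation}
With $\Xi_\theta$ as in~\eqref{2.5}, consider the random element of~$G$
$$
\zeta=c+\sqrt{\lambda_0^2-1}\,s_1+\sqrt{\lambda_1^2-\lambda_0^2}\,\bigl(s_2\mathop{\rm Re}\Xi_\theta+s_3\mathop{\rm Im}\Xi_\theta\bigr).
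$$
Its value at~$x$ has variance $\lambda(k\cdot x-\theta)^2-1$. Hence
\begin{equation}\label{2.9}
{\mathbb E}f_1(p+\zeta(x))=f_{\lambda(k\cdot x-\theta)}(c+p).
\end{equation}

{\sl Step 2: The flux between the wells}. Let $v$ be a smooth family and $\chi$ a family in $E(\{\pm k\})$. Write $\chi=\psi'(k\cdot x)$, where $\psi$ is a smooth family of $2\pi$-periodic functions. Adding a constant, we may assume that $1\le\psi\le A$. Let
$$
K=1+\sup|v|+\sup|\psi'|,\qquad L_0=1+\|g_1'\|_\infty.
$$
Fix $\tau\in(0,(2L_0K)^{-1}]$ and put $Q=\psi/\tau$ and $R=A/\tau$. Then
\begin{equation}\label{2.10}
2L_0K\le Q\le R.
\end{equation}

We claim that there are $p_0\in\R$, $0<|\sigma|\le1$ and $c_-<0<c_+$ such that the function $H_0(p)=g_1(p_0+p)-g_1(p_0)-\sigma p$ satisfies
\begin{equation}\label{2.11}
H_0\le0\ \mbox{ on $[c_-,c_+]$},\qquad H_0(c_\pm)\le-R.
\end{equation}
To see this, choose $p',p''$ with $g_1(p')-g_1(p'')\ge R+1$. Take $\sigma\ne0$ so small that $\hat g(p)=g_1(p)-\sigma p$ satisfies $\hat g(p')-\hat g(p'')\ge R$. Choose its sign so that $\hat g\to-\infty$ on the side of~$p'$ opposite to~$p''$. On that side, take $p'''$ with $\hat g(p')-\hat g(p''')\ge R$. Then let $p_0$ maximise~$\hat g$ between $p''$ and~$p'''$, and let $p_0+c_\pm$ be the ends of this interval.

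The function $H_0$ vanishes at~$0$ and is $L_0$-Lipschitz, so $|c_\pm|\ge K$. Moreover, $|H_0(p)|\to\infty$ as $|p|\to\infty$.

\medskip
{\sl Step 3: The relaxed equation}. For a large integer~$N$, let $z_i=2\pi i/N$, $i\in\Z$. The wells will move with the speed $\varsigma=k\cdot a+\sigma$. For $0\le t\le\tau$ define
$$
F_N(t,x,p)=\mu_0f_1(p_0+p)+\sum_{i=1}^N\mu_if_{\lambda(k\cdot x-z_i-\varsigma t)}(c+p),
$$
where $\mu_i=Q(z_i)/M$ for $1\le i\le N$ and $\mu_0=1-\sum_{i\ge1}\mu_i$. For $\tau<t\le2\tau$, let $F_N=f_1(p)$. Using~\eqref{2.8}, we choose $M=M_N$ so large that
$$
\frac{NR}M\le\frac1N,\qquad NR\,\beta(z)\le\frac1N\quad\mbox{whenever}\quad\mathop{\rm dist}(z,2\pi\Z)\ge\frac1N.
$$
Let $u_N$ solve~\eqref{1.2} with this flux and the initial family~$v$. Let $\tilde u_N$ be the corresponding solution along the lines. Lemma~\ref{l2.11}, relation~\eqref{2.9} and Lemma~\ref{l1.3} give
\begin{equation}\label{2.12}
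v\too{2\tau}u_N(2\tau),\qquad\|u_N(2\tau)-\tilde u_N(2\tau)\|\le C\tau.
\end{equation}
Here $C$ depends neither on~$N$ nor on~$\tau$, because $|\p_pF_N|\le\|f_1'\|_\infty$.

Consider one line and, for $t\le\tau$, pass to the coordinate $z=k\cdot x-\varsigma t$. Up to an additive constant, the one-dimensional flux becomes
$$
H(z,p)=H_0(p)-D(z)+r(z,p),\qquad D(z)=\sum_{i=1}^NQ(z_i)\beta(z-z_i),
$$
where $|r(z,p)|\le2L_0|p|/N$. Let $I_i=[z_i-1/N,z_i+1/N]$. The depth $D\ge0$ satisfies
\begin{equation}\label{2.13}
D(z_i)\ge Q(z_i),\quad D\le Q(z_i)+\tfrac1N\ \mbox{ on $I_i$},\quad D\le\tfrac1N\ \mbox{ outside $\textstyle\bigcup_iI_i$}.
\end{equation}
We have $\tilde u_N=\p_zV$, where $V$ solves~\eqref{1.3} and $V(0)=V_0$ is a primitive of~$v$ along the line. Below, $o(1)$ denotes constants that tend to zero as $N\to\infty$ with $\tau$ fixed, uniformly in~$y$ and in the line.

\medskip
{\sl Step 4: A bound independent of~$N$}. Let $C_1=L_0K+R+1$. For large~$N$, the functions $V_0+C_1t$ and $V_0-C_1t$ are a supersolution and a subsolution. Since $H$ does not depend on~$t$, comparison gives $|\p_tV|\le C_1$. Hence, for $0<t<\tau$, the function $V(t,\cdot)$ satisfies
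$$
-C_1\le H(z,\p_zV)\le C_1
$$
in the viscosity sense.

Choose $P>K$ such that $|H_0(\pm P)|\ge C_1+R+2$. For large~$N$, the function $H(\cdot,P)$ has a constant sign and modulus greater than~$C_1$. Thus $V(t,z)-Pz$ either has no local maxima or has no local minima. It tends to~$\mp\infty$ as $z\to\pm\infty$, so in both cases it is non-increasing. The same argument applies to~$-P$, and we get
\begin{equation}\label{2.14}
|\p_zV(t,z)|\le P\quad\mbox{for $0\le t\le\tau$}.
\end{equation}

{\sl Step 5: Weak convergence to the target}. We show that
\begin{equation}\label{2.15}
\sup_z|V(\tau,z)-V_0(z)-\psi(z)|=o(1).
\end{equation}

For the lower bound, fix~$i$ and take $\delta\le1/N$ such that $D\ge Q(z_i)-1/N$ for $|z-z_i|\le\delta$. Let $\vartheta$ be a concave $C^1$ function with $\vartheta(0)=0$, $\vartheta'=c_+$ on $(-\infty,-\delta]$ and $\vartheta'=c_-$ on $[\delta,\infty)$. We have
$$
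H(z,\vartheta'(z-z_i))\le-Q(z_i)+o(1)\quad\mbox{for all $z$}.
$$
Indeed, for $|z-z_i|\le\delta$ this follows from the depth of the well and the first inequality in~\eqref{2.11}. Elsewhere it follows from the second inequality in~\eqref{2.11} and from~\eqref{2.10}. Hence
$$
V_0(z_i)+\vartheta(z-z_i)+tQ(z_i)-o(1)(1+t)
$$
is a subsolution. It lies below~$V_0$ at $t=0$, because $|c_\pm|\ge K$. Therefore $V(\tau,z_i)\ge V_0(z_i)+\psi(z_i)-o(1)$. By~\eqref{2.14}, this bound extends to all~$z$.

For the upper bound, take a $C^1$ function~$\kappa$ such that $0\le\kappa'\le2$ and $\kappa=z_i$ on~$I_i$ for every~$i$. Let
$$
W(t,z)=V_0(\kappa(z))+tQ(\kappa(z))+o(1)(1+t).
$$
On~$I_i$ we have $\p_zW=0$ and $H(z,0)\ge-Q(z_i)-1/N$, by~\eqref{2.13}. Outside these intervals we have $|\p_zW|\le2K$, so~\eqref{2.10} and~\eqref{2.13} give
$$
H(z,\p_zW)\ge-2L_0K-o(1)\ge-Q(\kappa(z))-o(1).
$$
Thus $W$ is a supersolution for $t\le\tau$, with $W(0)\ge V_0$. Since $|\kappa(z)-z|\le2\pi/N$, this proves~\eqref{2.15}.

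\medskip
{\sl Step 6: Strong convergence}. Return to the coordinate $z=k\cdot x$ on the line. For $\tau\le t\le2\tau$ the flux is $k\cdot f_1$. Let $U$ be the entropy solution on this interval whose value at $t=\tau$ is $v+\chi$ translated by~$\varsigma\tau$.

By~\eqref{2.14}, we have $|\tilde u_N|\le P$. By~\eqref{2.15} and comparison, suitable primitives of~$\tilde u_N$ converge uniformly to a primitive of~$U$. Hence $\tilde u_N\to U$ weakly. Tartar's theorem upgrades this to convergence in~$L^1$ with respect to~$(t,z)$. The $L^1$ distance between two solutions does not increase, so $\tilde u_N(2\tau)\to U(2\tau)$ in~$L^1$ on the line.

The same argument applies along any convergent sequence of parameters and lines. The convergence is therefore uniform in both. Furthermore, $U(2\tau)$ lies within~$C\tau$ of $v+\chi$ in~$L^1$, because $v+\chi$ is smooth, $f_1$ is Lipschitz and $|\varsigma|\le|k\cdot a|+1$. Averaging over the lines and using~\eqref{2.12}, we obtain
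$$
\limsup_{N\to\infty}\,\sup_{y\in Y}\|u_N(2\tau)-v-\chi\|\le C\tau,
$$
with $C$ independent of~$\tau$. Letting $\tau\to0$ gives $v\too{0}v+\chi$. This proves Proposition~\ref{p2.7}, and with it Theorem~\ref{t2.1}. \qed

\section{Exact controllability of finite-dimensional functionals}\label{s3}

\subsection{Main result}\label{s3.1}
The following notions are those of~\cite[Section~3]{Shi17}, transferred to~$L^1$. Let $\FF:L^1\to\R^n$ be continuous. A point~$\hat u$ is {\it regular\/} for~$\FF$ if there are a closed ball~$Y$ of positive radius centred at $\hat y=\FF(\hat u)$ and a continuous map $w:Y\to L^1$ such that $w(\hat y)=\hat u$ and $\FF(w(y))=y$. Every point is regular for a surjective continuous linear map.

\begin{definition}
Equation~\eqref{0.1} is {\it controllable at time~$T$ by an $E$-valued control\/} if, for any $u_0\in L^1$, any continuous $\FF:L^1\to\R^n$, any point~$\hat u$ regular for~$\FF$ and any $\e>0$, there is $\eta\in C^\infty(J_T,E)$ such that
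$$
\|\RR_T(u_0,h+\eta)-\hat u\|<\e,\qquad\FF(\RR_T(u_0,h+\eta))=\FF(\hat u).
$$
\end{definition}

Theorems~A and~B are contained in the next statement.

\begin{theorem}\label{t3.2}
Let $\nu\ge0$, let $f\in C^1(\R,\R^d)$ satisfy~{\rm(H)}, and let $h\in L^1_{\rm loc}(\R_+,L^1)$. The following properties are equivalent.
\begin{itemize}
\item[\rm(a)] Condition~{\rm(N)} holds and, if $\nu>0$, the flux is not almost linear.
\item[\rm(b)] Equation~\eqref{0.1} is controllable at every time $T>0$ by an $E$-valued control.
\item[\rm(c)] For some $T>0$, some $u_0\in L^1$ and some finite symmetric $\Lambda\subset\Z^d$, the set $\{\RR_T(u_0,h+\eta):\eta\in L^1(J_T,E(\Lambda))\}$ is dense in~$L^1$.
\end{itemize}
\end{theorem}

Clearly (b) implies~(c). The other two implications are proved below.

\begin{remark}
The flux $(\log(2+p^2))^\beta$ satisfies~(H) and~(N) for all $\beta>0$. For $\beta\le1$ it is a Lipschitz function of $\log(2+p^2)\in BMO$, and so it is almost linear. For $\beta>1$ its means over $[0,\lambda]$ and $[\lambda,2\lambda]$ differ by a quantity of order $(\log\lambda)^{\beta-1}$, and so it is not. For $d=2$, the fluxes $(p^2,\sqrt2\,p^2)$ and $(e^{p^2},\log(2+p^2))$ give controllable equations for every $\nu\ge0$. The flux $(p^2,p^2+\sin p)$ does not.
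\end{remark}

\subsection{Reduction to a uniform approximate controllability}
We deduce~(b) from~(a) by the argument of~\cite[Section~3.2]{Shi17}. Decrease the radius~$r$ of~$Y$ so that $\|w(y)-\hat u\|<\e/2$ on~$Y$. Since $w(Y)$ is compact, there is $\delta\in(0,\e/2)$ such that $|\FF(u)-y|\le r$ whenever $\|u-w(y)\|\le\delta$.

Let $\varPsi$ be given by Theorem~\ref{t2.1} with accuracy~$\delta$. The continuous map
$$
y\mapsto\hat y+y-\FF\bigl(\RR_T(u_0,h+\varPsi(y))\bigr)
$$
sends $Y$ into itself. By the Brouwer theorem it has a fixed point~$y$, and $\eta=\varPsi(y)$ is the required control.

\subsection{Necessity of the conditions}
Suppose that~(a) fails, and let $\Lambda\ni0$ be finite and symmetric. We show that some Fourier coefficient of $\RR_T(u_0,h+\eta)$ is bounded uniformly in $\eta\in L^1(J_T,E(\Lambda))$. This contradicts~(c). By~\eqref{1.1}, we may assume that $u_0=0$, $h=0$ and $\eta$ is smooth.

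If~(N) fails, then $k\cdot f(p)=\alpha p+O(1)$ for some $k\ne0$. Choose an integer~$n$ with $l=nk\notin\Lambda$. The $l$-th Fourier coefficient of~$u$ satisfies
$$
\dot u_l+(\nu|l|^2+in\alpha)u_l=O(1),
$$
and so it is bounded on~$J_T$.

It remains to consider the case in which $\nu>0$ and $f$ is almost linear. Put $g=f-ap$.

\begin{lemma}\label{l3.4}
The functions $\diver g(\zeta)$, $\zeta\in E(\Lambda)$, form a bounded set in $H^{-3/2}(\T^d)$.
\end{lemma}

\begin{proof}
We bound each component of $g(\zeta)$ in~$H^{-1/2}$ modulo constants, using Lemma~\ref{l4.1}. Write $\zeta=c+\lambda\xi$, where $\xi$ has mean zero and $\|\nabla\xi\|_\infty=1$. Then $\xi$ is bounded in~$C^2$. If $\lambda\le1$, the function $g(\zeta)-g(c)$ is bounded. If $\lambda>1$, we write
$$
g(\zeta)=(g-g_1)(\zeta)+g_\lambda(\zeta)-\int_1^\lambda w_\mu\,\frac{d\mu}\mu,\qquad w_\mu=\mu^2g_\mu''(\zeta).
$$
The first term is bounded, and so are $g_\lambda(\zeta)-g_\lambda(c)$ and~$w_\mu$. For $\delta\in(0,1]$,
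$$
w_\mu=\frac1\lambda\,\frac{\nabla\xi}{|\nabla\xi|^2+\delta^2}\cdot\nabla\bigl(\mu^2g_\mu'(\zeta)\bigr)+\frac{\delta^2w_\mu}{|\nabla\xi|^2+\delta^2}.
$$
Since $|\mu^2g_\mu'|\le C\mu$, the first summand is $O(\mu\lambda^{-1}\delta^{-2})$ in~$H^{-1}$.

For the second summand we use the Remez inequality~\cite{BG73}. It implies that a trigonometric polynomial~$\mathcal P$ of bounded degree with $\max|\mathcal P|=1$ satisfies $|\{|\mathcal P|\le t\}|\le Ct^\alpha$ for some $\alpha>0$. (The substitution $x_j=2\arctan s_j$ in finitely many charts reduces this to algebraic polynomials on a cube.) Taking $\mathcal P=|\nabla\xi|^2$ and $t=\delta$, we see that the second summand is $O(\delta+\delta^{\alpha/2})$ in~$L^2$.

Choose $\delta=(\mu/\lambda)^{1/4}$ and interpolate between $H^{-1}$ and~$L^2$. This gives $\|w_\mu\|_{H^{-1/2}}\le C(\mu/\lambda)^{\alpha'}$ with $\alpha'>0$, so the integral is bounded.
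\end{proof}

Let $\mathsf P$ be the orthogonal projection onto~$E(\Lambda)$, and write $u=\zeta+w$ with $\zeta=\mathsf Pu$. The control does not appear in the Duhamel formula
$$
w(t)=-\int_0^te^{(t-s)(\nu\Delta-a\cdot\nabla)}(I-\mathsf P)\diver g(\zeta+w)\,ds.
$$
By Lemma~\ref{l4.1}, we have $|g(\zeta+w)-g(\zeta)|\le C(1+|w|)$. Together with Lemma~\ref{l3.4}, this gives
$$
\|w(t)\|_{L^2}\le C\int_0^t(t-s)^{-3/4}\bigl(1+\|w(s)\|_{L^2}\bigr)ds,\quad t\in J_T,
$$
where $C$ does not depend on~$\eta$. By the singular Gronwall inequality, $w(T)$ is bounded in~$L^2$. This completes the proof of Theorem~\ref{t3.2}. \qed

\section{Appendix}

\subsection{Almost linear fluxes}
We say that a function has {\it bounded increments\/} if its oscillation on intervals of length~$1$ is bounded. For such a function~$f$, the difference $f-f_1$ is bounded, and $\|f_\lambda^{(m)}\|_\infty\le C_m\lambda^{1-m}$ for $m\ge1$ and $\lambda\ge1/2$.

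\begin{lemma}\label{l4.1}
Let $f$ satisfy~{\rm(H)}. Then $f$ is almost linear if and only if it has bounded increments and $\|f_\lambda'-a\|_\infty\le C\lambda^{-1}$ for some $a\in\R^d$ and all $\lambda\ge1$. In this case $\|f_\lambda''\|_\infty\le C\lambda^{-2}$ for $\lambda\ge1$.
\end{lemma}

\begin{proof}
Assume~\eqref{0.2}. Taking $\lambda=1$, we see that $\bar f(p)-\bar f(p-1)$ is bounded. By~\eqref{0.3}, so are $f-\bar f$ and $f(p+1)-f(p)$. The one-sided bound in~(H) then implies that $f$ has bounded increments. If $\Gamma$ is a primitive of $g=f-ap$, then
$$
g_\lambda'(c)=\frac12\int\bigl(\Gamma(c+s)+\Gamma(c-s)-2\Gamma(c)\bigr)\gamma_\lambda''(s)\,ds=O(\lambda^{-1})
$$
for all $\lambda>0$. The relation $g_\lambda''=g_{\lambda/2}'*\gamma_{\sqrt3\lambda/2}'$ gives the bound on the second derivative.

Conversely, bounded increments give~\eqref{0.2} for $\lambda\le1$. For $\lambda\ge1$ write
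$$
g=(g-g_1)+g_\lambda-\int_1^\lambda\mu g_\mu''\,d\mu.
$$
The first term is bounded, and the second has Lipschitz constant $O(\lambda^{-1})$. The integral of the third over any interval is at most $2\int_1^\lambda\mu\|g_\mu'\|_\infty d\mu=O(\lambda)$. This proves~\eqref{0.2}.
\end{proof}

\subsection{Fluxes that contain no parabola}

\begin{lemma}\label{l4.2}
Let $f$ be polynomially bounded and satisfy~{\rm(H)}. If $f$ contains no parabola, then it is almost linear.
\end{lemma}

\begin{proof}
{\sl Step 1: The slope varies slowly}. Set
$$
\omega(c,\lambda)=\frac1\lambda\int_{c-\lambda}^{c+\lambda}(1+|\bar f'|)\,dp.
$$
Let $\rho$ be a smooth probability density supported in $[-1,1]$. Put $\rho^\lambda=\lambda^{-1}\rho(\cdot/\lambda)$ and $\phi=\bar f*\rho^\lambda$, where $\lambda\ge1$. For $m\ge1$ and $|p-c|\le\lambda$,
\begin{equation}\label{4.1}
|\phi^{(m)}(p)|\le C_m\lambda^{1-m}\omega(c,2\lambda).
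\end{equation}
We claim that
\begin{equation}\label{4.2}
|\phi''(c)|\le C\lambda^{-4/3}\omega(c,2\lambda).
\end{equation}
Otherwise~\eqref{4.2} fails with $C=n$ at some points $(c_n,\lambda_n)$, and~\eqref{4.1} forces $\lambda_n\to\infty$. Then, by~\eqref{4.1} with $m=1$ and $m=3$, the relaxations $\phi(c_n+\cdot)$ and the numbers $\ell_n=\lambda_n^{2/3}$ satisfy Definition~\ref{d2.9}. This is excluded.

Interpolating between~\eqref{4.2} and~\eqref{4.1} with $m=4$, on an interval of length~$\lambda^{5/6}$, we also get $|\phi'''(c)|\le C\lambda^{-13/6}\omega(c,3\lambda)$.

Now fix an even~$\rho$ that is positive on $[-1/2,1/2]$, and let $s(c,\lambda)=\phi'(c)$. We have $\p_\lambda\rho^\lambda=\lambda(\tilde\rho^\lambda)''$, where $\tilde\rho(p)=\int_p^\infty r\rho(r)\,dr$. The function~$\tilde\rho$ is a positive multiple of a density of the kind just considered, so the preceding estimates apply to it. Hence
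\begin{equation}\label{4.3}
|\p_cs|+|\p_\lambda s|\le C\lambda^{-7/6}\omega(c,3\lambda).
\end{equation}
In the other direction, \eqref{0.3} gives $|\bar f_j'|\le\sigma_j\bar f_j'+2L$ on each half-line. Therefore
\begin{equation}\label{4.4}
\omega(c,\lambda/2)\le C\bigl(1+|s(c,\lambda)|\bigr)\quad\mbox{for $1\le\lambda\le|c|$}.
\end{equation}

{\sl Step 2: Linear growth}. By~\eqref{0.3} and the polynomial bound, there is $\kappa\ge0$ such that $\omega(0,\lambda)\le C\lambda^\kappa$ for $\lambda\ge1$. Integrating~\eqref{4.3} along the rays $c=\pm\lambda$, we find
$$
|s(\pm\lambda,\lambda)|\le C\lambda^{\kappa'},\qquad\kappa'=\max(\kappa-1/7,0).
$$
By~\eqref{4.4} and summation over dyadic intervals, $\omega(0,\lambda)\le C\lambda^{\kappa'}$. After finitely many repetitions, we conclude that $\omega(0,\lambda)$ and $s(\pm\lambda,\lambda)$ are bounded for $\lambda\ge1$.

\smallskip
{\sl Step 3: Bounded increments}. Step~2 shows that $\omega(c,\lambda)\le C$ for $\lambda\ge\max(1,|c|/2)$. Fix $\lambda_*\ge1$ and put $\omega^*(c)=\sup_{\lambda\ge\lambda_*}\omega(c,\lambda)$, which is finite. If $\lambda_*\le\lambda\le|c|/2$, then~\eqref{4.4} and~\eqref{4.3} give
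$$
\omega(c,\lambda)\le C\Bigl(1+|s(c,|c|)|+\omega^*(c)\int_{2\lambda}^{|c|}\mu^{-7/6}d\mu\Bigr)\le C+C\lambda_*^{-1/6}\omega^*(c).
$$
The constants do not depend on $c$ or~$\lambda_*$. For large~$\lambda_*$ it follows that $\omega^*$ is bounded. Thus $\bar f$ has bounded increments, and by~\eqref{0.3} so does~$f$.

\smallskip
{\sl Step 4: Conclusion}. Let $\Phi(\lambda)=\lambda^2\|f_\lambda''\|_\infty$, so that $\Phi(\lambda)\le C\lambda$. The semigroup property shows that $\|f_\lambda''\|_\infty$ is non-increasing and that
$$
\|f_\lambda'''\|_\infty\le C\lambda^{-3}\Phi(\lambda/2).
$$
Suppose that $\Phi$ is unbounded on $[1,\infty)$. Then there are powers of two $\lambda_n\to\infty$ such that $\Phi(\lambda_n/2)\le\Phi(\lambda_n)\to\infty$. Choose $c_n$ with $|f_{\lambda_n}''(c_n)|\ge\frac12\lambda_n^{-2}\Phi(\lambda_n)$, and let $\ell_n=\lambda_n\Phi(\lambda_n)^{-1/4}$. We have $\ell_n\to\infty$, and the slopes $f_{\lambda_n}'$ are bounded. So the relaxations $f_{\lambda_n}(c_n+\cdot)$ satisfy Definition~\ref{d2.9}, a contradiction.

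Thus $\Phi$ is bounded, and $\p_\lambda f_\lambda'=\lambda f_\lambda'''=O(\lambda^{-2})$. It follows that $f_\lambda'$ converges uniformly, at the rate~$\lambda^{-1}$, as $\lambda\to\infty$. The limit is a constant vector, because $f_\lambda''\to0$. By Lemma~\ref{l4.1}, the flux is almost linear.
\end{proof}

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{CMR09}

\bibitem[AS05]{AS05} A.~A. Agrachev and A.~V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005), 108--152.

\bibitem[AS06]{AS06} A.~A. Agrachev and A.~V. Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. \textbf{265} (2006), 673--697.

\bibitem[AN20]{AN20} F.~Ancona and K.~T. Nguyen, \emph{On the global controllability of scalar conservation laws with boundary and source controls}, arXiv:2009.08433.

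\bibitem[BG73]{BG73} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973), 345--356.

\bibitem[BDP26]{BDP26} R.~Buffe, A.~Duca, and H.~Parada, \emph{Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs}, arXiv:2610.29914.

\bibitem[CG07]{CG07} R.~M. Colombo and P.~Goatin, \emph{A well posed conservation law with a variable unilateral constraint}, J. Differential Equations \textbf{234} (2007), 654--675.

\bibitem[CMR09]{CMR09} R.~M. Colombo, M.~Mercier, and M.~D. Rosini, \emph{Stability and total variation estimates on general scalar balance laws}, Commun. Math. Sci. \textbf{7} (2009), 37--65.

\bibitem[CL83]{CL83} M.~G. Crandall and P.-L. Lions, \emph{Viscosity solutions of Hamilton--Jacobi equations}, Trans. Amer. Math. Soc. \textbf{277} (1983), 1--42.

\bibitem[Daf16]{Daf16} C.~M. Dafermos, \emph{Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, Berlin, 2016.

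\bibitem[DS22]{DS22} A.~Djurdjevac and A.~Shirikyan, \emph{Stabilisation of a viscous conservation law by a one-dimensional external force}, arXiv:2204.03427.

\bibitem[DP19]{DP19} C.~Donadello and V.~Perrollaz, \emph{Exact controllability to trajectories for entropy solutions to scalar conservation laws in several space dimensions}, arXiv:1903.07430.

\bibitem[GHM18]{GHM18} N.~E. Glatt-Holtz, D.~P. Herzog, and J.~C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE \textbf{4} (2018); arXiv:1706.01997.

\bibitem[IM17]{IM17} C.~Imbert and R.~Monneau, \emph{Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{50} (2017), 357--448.

\bibitem[JK85]{JK85} V.~Jurdjevic and I.~Kupka, \emph{Polynomial control systems}, Math. Ann. \textbf{272} (1985), 361--368.

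\bibitem[Kru70]{Kru70} S.~N. Kruzhkov, \emph{First order quasilinear equations in several independent variables}, Math. USSR-Sb. \textbf{10} (1970), 217--243.

\bibitem[Ner19]{Ner19} V.~Nersesyan, \emph{Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension}, arXiv:1901.04890.

\bibitem[Ner11]{Nis11} H.~Nersisyan, \emph{Controllability of the 3D compressible Euler system}, Comm. Partial Differential Equations \textbf{36} (2011), 1544--1564.

\bibitem[Pan13]{Pan13} E.~Yu. Panov, \emph{On decay of periodic entropy solutions to a scalar conservation law}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{30} (2013), 997--1007.

\bibitem[Sar12]{Sar12} A.~Sarychev, \emph{Controllability of the cubic Schr\"odinger equation via a low-dimensional source term}, Math. Control Relat. Fields \textbf{2} (2012), 247--270.

\bibitem[Shi06]{Shi06} A.~Shirikyan, \emph{Approximate controllability of three-dimensional Navier--Stokes equations}, Comm. Math. Phys. \textbf{266} (2006), 123--151.

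\bibitem[Shi17]{Shi17} A.~Shirikyan, \emph{Control theory for the Burgers equation: Agrachev--Sarychev approach}, arXiv:1712.09807.

\bibitem[Tar79]{Tar79} L.~Tartar, \emph{Compensated compactness and applications to partial differential equations}, Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV, Pitman, Boston, 1979, pp.~136--212.

\end{thebibliography}
\end{document}
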